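# Witnessing the Cost of Demographic Parity with Few Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under demographic parity, the least error of a classifier is the value of a Wasserstein-barycenter problem that couples all groups (Xian, Yin and Zhao, 2023). We ask how many of the groups are needed to determine it. We show that $O(1/\epsilon^2)$ random groups determine the value within $\epsilon$, whatever the numbers of classes and groups. A Helly-type theorem follows: if every $t$ groups can be classified fairly within prescribed error budgets, then all groups can, with each budget exceeded by at most $10/\sqrt t$. This rate is optimal, and a Hellinger-regularized barycenter of the sampled groups attains it on the whole population. The unregularized barycenter does not. With $k$ classes, the number of groups it needs is, up to polynomial changes in $k$, the largest message length of a constant-query locally decodable code of length $k$. In particular, this number is superpolylogarithmic and sublinear in $k$.

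## 1 Introduction

Demographic parity (DP) asks a classifier to output each class at the same rate in every group. Xian, Yin and Zhao (2023) determined its cost for any number of groups and classes, with noisy labels. The optimal fair classifier transports each group's scores, which lie in the probability simplex, to a common barycenter supported on the vertices of the simplex.

This description uses all groups at once. When the groups are hospitals, districts or intersections of attributes, there are many of them, and some appear only after the common output distribution has been fixed. Two questions then arise. *If fairness is costly, must a few groups already reveal the cost? Does the barycenter of a few groups serve the rest?*

For binary or noiseless problems, strict DP is free whenever it is free for every pair of groups, because a group's Bayes optimal output distributions form an interval or a point. In general they form a convex set of dimension up to $k-1$, and Helly's theorem requires $k$ groups. We show that the dependence on $k$ disappears once a small additive error is allowed.

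**Contributions.** We study randomized, attribute-aware classifiers with $m$ groups and $k$ classes.

1. The minimum error under exact or approximate DP is within $10/\sqrt t$ of its expected value on $t$ random groups. This gives a Helly theorem independent of $k$ and $m$, whose rate is optimal once $k\ge Ct$ (Section 3.1).
2. A regularized barycenter of $t$ random groups yields a classifier that is fair on all groups and has optimal excess error $O(1/\sqrt t)$ (Section 3.2).
3. The unregularized barycenter attains this rate on noiseless problems. On general problems it can fail even when it is unique. We give reductions in both directions between its failure and locally decodable codes (Section 4).

### 1.1 Related Work

**Table 1.** Number of groups needed for additive error $\epsilon$.

| Task | Known general bound | This paper |
|---|---|---|
| Witness the minimum fair error | $O(\epsilon^{-2}\log k)$ | $\Theta(\epsilon^{-2})$ |
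| Find a near-optimal output distribution | $O(\epsilon^{-2}\log k)$ | $\Theta(\epsilon^{-2})$ |
| The same, by the unregularized barycenter (small fixed $\epsilon$) | $O(k)$ | between $(\log k)^{\omega(1)}$ and $k^{1-\Omega(1)}$; characterized by codes |

**Inherent Tradeoff.** Barycenter formulas for the cost of DP were proved for regression by Chzhen et al. (2020) and Le Gouic et al. (2020), and for noiseless classification by Zhao and Gordon (2022). The sample complexities of Xian et al. (2023) and Xian and Zhao (2024) count individuals and require data from every group. We count groups.

**Barycenters of Sampled Measures.** Mirror descent and penalized minimization estimate a barycenter on $k$ given points from $O(\epsilon^{-2}\log k)$ measures, while the corresponding bound without a penalty is linear in $k$ (Dvinskikh, 2022). The coreset size of Braverman et al. (2022) is also linear in the support size. Dimension-free Helly theorems hold in Euclidean space (Adiprasito et al., 2020), but the relevant norm here is $\ell_1$.

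For general costs, some dependence on $k$ is unavoidable. Take $2t$ groups, let the classes be the $t$-subsets of groups, and charge group $a$ one unit for a class that does not contain $a$. Any $t$ groups can be served for free, yet every output distribution has average cost $1/2$. Our results use the fact that the costs come from class probabilities.

## 2 Preliminaries

**Notation.** We identify distributions on $[k]$, distributions on the vertices $e_1,\dots,e_k$, and points of the simplex $\Delta_k$. We write $q(E)=\sum_{j\in E}q_j$, and $u_E\in\Delta_k$ for the uniform distribution on $E$. The symbol $\wedge$ denotes the coordinatewise minimum.

**Problem Setup.** Group $a\in[m]$ has weight $w_a$. Its Bayes score $S\in\Delta_k$, the vector of conditional class probabilities, has law $r_a$. Its class prior is $p_a=\mathbb E_{r_a}S$. Every choice of the $r_a$ arises from a classification problem, by taking $S$ as the input.

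A classifier satisfies *$\alpha$-DP* if its output distributions on the groups obey $\|q_a-q_{a'}\|_\infty\le\alpha$. Let $\mathrm{err}^*_\alpha$ be the least weighted error rate of such a classifier. Xian et al. (2023, Section 3) show that the least error on group $a$ with output distribution $q$ is
$$\mathrm{err}_a(q)=\tfrac12W_1(r_a,q)=1-\max\mathbb E[S_J].$$
Here $W_1$ uses the $\ell_1$ metric, and the maximum is over couplings of $S\sim r_a$ and $J\sim q$. Applying an optimal transport to the score attains this error.

To treat all $\alpha$ together, define the set of *floors* $K_\alpha=\{(\ell_0,\dots,\ell_k)\in\Delta_{k+1}:\ell_0\le k\alpha\}$, and put
$$B(\ell)=\{q\in\Delta_k:\ell_j\le q_j\le\ell_j+\alpha\ \ \forall j\in[k]\},\qquad F_a(\ell)=1-\min_{q\in B(\ell)}\mathrm{err}_a(q).$$
Each $B(\ell)$ is nonempty. Output distributions satisfy $\alpha$-DP exactly when they lie in a common $B(\ell)$, as one sees by taking $\ell_j=\min_aq_{a,j}$. Hence
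$$\mathrm{err}^*_\alpha=1-\max_{\ell\in K_\alpha}\sum_aw_aF_a(\ell).\tag{1}$$

**Sampling Groups.** Draw $a_1,\dots,a_t$ independently from $w$. We assume that $r_a$ is known once group $a$ is observed. The minimum fair error on the sample is
$$\widehat{\mathrm{err}}_{\alpha,t}=1-\max_{\ell\in K_\alpha}\frac1t\sum_{i=1}^tF_{a_i}(\ell).$$

**Definition 1 (Locally Decodable Code).** A map $\mathsf{Enc}:\{0,1\}^d\to\{0,1\}^n$ is an *$(L,\delta)$-LDC* if each $a\in[d]$ has a randomized decoder that non-adaptively reads at most $L$ bits of a word and has the following property. For every message $b$ and every word within Hamming distance $\delta n$ of $\mathsf{Enc}(b)$, it outputs $b_a$ with probability at least $2/3$.

## 3 Fair Classification from Few Groups

We first study the value of the barycenter problem, then construct a classifier. Proofs are in Appendix A.

### 3.1 Witnessing the Inherent Tradeoff

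**Theorem 2 (Minimum Fair Error from Few Groups).** For all $k,m,t$ and $\alpha\in[0,1]$,
$$0\le\mathrm{err}^*_\alpha-\mathbb E\,\widehat{\mathrm{err}}_{\alpha,t}\le\frac{10}{\sqrt t}.$$

By McDiarmid's inequality, $\widehat{\mathrm{err}}_{\alpha,t}$ is within $\sqrt{\ln(2/\delta)/(2t)}$ of its mean with probability at least $1-\delta$. One sample of groups therefore suffices.

The proof rests on diminishing returns. If class $j$ is output at rate $q_j$, the marginal accuracy that group $a$ gains from more of it is at most $p_{a,j}/q_j$. Since the priors sum to one, a group cannot value many large classes highly.

Because Theorem 2 holds for all weights, it gives a guarantee for each individual group.

**Theorem 3 (Helly Theorem for DP).** Fix error budgets $\tau_1,\dots,\tau_m$. Suppose every set of at most $t$ groups admits a classifier that satisfies $\alpha$-DP among those groups and has error at most $\tau_a$ on each. Then some classifier satisfies $\alpha$-DP among all groups and has error at most $\tau_a+10/\sqrt t$ on every group $a$.

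For $\alpha=0$ and $t\ge k$, the classical Helly theorem removes the additive term. When $t$ is a small constant fraction of $k$, the term is already necessary.

**Theorem 4 (Hidden Tradeoff).** There is an absolute constant $C$ such that, whenever $k\ge Ct$, some $k$-class problem has both of the following properties:

- Every set of at most $t$ groups admits a $0$-DP classifier that is Bayes optimal on each of them.
- $\mathrm{err}^*_0$ exceeds the Bayes error by at least $1/(36\sqrt t)$.

Thus Theorems 2 and 3 are optimal up to the constant.

### 3.2 Post-Processing Unseen Groups

**Algorithm 1** (Post-Process for $\alpha$-DP from Sampled Groups)

1. **Input:** $\alpha$ and $r_{a_1},\dots,r_{a_t}$. Set $\lambda=2/\sqrt{t+1}$ and $p_{a,0}=1$.
2. Choose $\displaystyle\hat\ell\in\arg\max_{\ell\in K_\alpha}\sum_{i=1}^t\Big(F_{a_i}(\ell)+\lambda\sum_{j=0}^k\sqrt{p_{a_i,j}\,\ell_j}\Big)$.
3. For any group $a$, sampled or not, choose $q_a\in B(\hat\ell)$ minimizing $W_1(r_a,q_a)$.
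4. **Return:** the classifier $\hat h$ that applies the optimal transport from $r_a$ to $q_a$ to the score.

Step 2 is a convex program. For $\alpha=0$, it is the barycenter problem with a squared Hellinger distance to each class prior added. Step 3 treats each group separately, so adding a group changes nothing for the others.

**Theorem 5 (Group Complexity).** The classifier $\hat h$ always satisfies $\alpha$-DP, and
$$\mathbb E\,\mathrm{err}(\hat h)-\mathrm{err}^*_\alpha\le\frac{10}{\sqrt{t+1}}.$$
For $\alpha=0$, every rule that chooses the output distribution from the sample has expected excess error at least $1/(16\sqrt t)$ on some problem.

## 4 The Unregularized Barycenter

Let $\alpha=0$ and $\mathrm{err}(q)=\sum_aw_a\mathrm{err}_a(q)$. A *sample barycenter* is a minimizer $\hat q\in\Delta_k$ of $\sum_iW_1(r_{a_i},q)$. It is what the algorithm of Xian et al. (2023) computes on the sampled groups.

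Let $T(k,\epsilon)$ be the supremum of those $t$ for which some $k$-class problem has
$$\mathbb E\max_{\hat q}\mathrm{err}(\hat q)-\mathrm{err}^*_0>\epsilon,$$
and let it be $0$ if there is no such $t$. Proofs are in Appendix B.

### 4.1 The Noiseless Case

**Proposition 6 (Noiseless Problems).** If every $r_a$ is supported on the vertices, then $\mathbb E\max_{\hat q}\mathrm{err}(\hat q)-\mathrm{err}^*_0\le1/\sqrt t$.

### 4.2 The General Case

With noise, a sample barycenter can record which groups were sampled. Let the classes be $\{0,1\}^m$. In group $a$, let the score be uniform on the two ends of a random cube edge in direction $a$. The uniform output distribution is Bayes optimal for every group.

If $I$ is the set of sampled groups, the uniform distribution on $\{x:\sum_{a\in I}x_a\text{ is even}\}$ is also a sample barycenter. It loses accuracy $1/4$ on every unseen group. This distribution is a Hadamard codeword, and the next theorem shows that the connection to codes is general.

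**Theorem 7 (Equivalence with Locally Decodable Codes).**

(a) For every $\epsilon\in(0,1)$ there are $L,\delta,C>0$ with the following property. If $T(k,\epsilon)\ge t\ge1$, then there is an $(L,\delta)$-LDC with message length at least $t/C$ and length at most $Ck$.

(b) For every $L$ and $\delta\in(0,1)$ there are $\epsilon,C>0$ with the following property. Suppose there is an $(L,\delta)$-LDC with message length $d\ge100$ and length $n$, and let $k\ge Cnd$. Then there is a $k$-class problem on which, for each $50\le t\le d/2$, with probability at least $0.9$, the sample barycenter is unique and has excess error at least $3\epsilon/2$. In particular, $T(k,\epsilon)\ge\lfloor d/2\rfloor$.

Since $d\le n$, the two directions match up to squaring the number of classes.

For fixed $L\ge2$ and $\delta$, Katz and Trevisan (2000) proved that $d=O(n^{1-1/L})$. Efremenko (2012) constructed binary LDCs with constant $L,\delta$ and $n=\exp\exp O(\sqrt{\ln d\,\ln\ln d})$. Substituting these bounds gives the following.

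**Corollary 8.** For each $\epsilon$ there is $c>0$ with $T(k,\epsilon)=O(k^{1-c})$. For some absolute $\epsilon_0>0$,
$$T(k,\epsilon_0)\ge\exp\Omega\Big(\frac{(\ln\ln k)^2}{\ln\ln\ln k}\Big).$$
Moreover, $T(k,\epsilon)=k^{\Omega(1)}$ for some $\epsilon>0$ if and only if there are LDCs of polynomial length with constant $L$ and $\delta$.

To our knowledge, the existence of such codes remains open. A recent preprint (arXiv:2612.15483, Theorem 25) gives constant-query binary codes of length $\exp\exp O((\ln\ln d)^2)$. With those codes, the lower bound becomes $\exp\exp\Omega(\sqrt{\ln\ln k})$.

## 5 Further Related Work

**Stability.** Theorem 5 follows the stability approach to regularized minimization (Bousquet and Elisseeff, 2002; Shalev-Shwartz et al., 2009). Averaging leave-one-out bounds in a local norm is as in Koren and Levy (2015), and square-root regularizers are familiar from bandits (Audibert and Bubeck, 2009). The new step is to weight the regularizer by the class priors, which matches the diminishing returns of the transport problem.

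**Overfitting and Codes.** Feldman (2016) used codes to construct bad empirical minimizers in convex optimization. Burla and Livni (2026) made the minimizer unique by recording the sample in the solution and converting that record to a codeword. Theorem 7(b) implements this idea using only transport costs.

Briët, Dvir and Gopi (2019) characterized LDCs by the failure of uniform convergence for functions whose derivatives have small Fourier $\ell_1$ norm. We follow their route through symmetrization and shattering. Their hypothesis is replaced here by a constant-query estimator for transport values, built by local simulation in the manner of Parnas and Ron (2007).

## 6 Conclusion

The cost of demographic parity is witnessed, up to $\epsilon$, by $O(1/\epsilon^2)$ groups, and a regularized barycenter of that many groups is near-optimal for the population. Determining how many groups the unregularized barycenter needs is equivalent, up to polynomial changes in length, to a longstanding problem in coding theory. That equivalence is proved only for strict DP and fixed $\epsilon$. Throughout, the score distributions of observed groups are taken as known.

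## A Proofs for Section 3

### A.1 Diminishing Returns

Let $K$ be a convex set of nonnegative vectors, and let $p\ge0$. Call $F:K\to\mathbb R$ *$p$-saturating* if every $x\in K$ admits a vector $g$ with
$$0\le g_j\le1,\qquad g_jx_j\le p_j,\qquad F(x')\le F(x)+\langle g,x'-x\rangle\quad\forall x'\in K.$$
Such an $F$ is concave, nondecreasing and $1$-Lipschitz in $\ell_1$. Along the segment from $x'$ to $x$, its derivative is almost everywhere $\langle g,x-x'\rangle$, with $g$ taken at the current point. Dropping the negative terms and integrating gives
$$F(x)-F(x')\le\sum_{j:\,x_j>x'_j}\int_{x'_j}^{x_j}\min(1,p_j/u)\,du.\tag{2}$$

For $q\in\mathbb R^k_{\ge0}$, define
$$V_a(q)=\min_{g\in[0,1]^k}\big(\langle g,q\rangle+\Phi_a(g)\big),\qquad\Phi_a(g)=\mathbb E_{r_a}\max_j(S_j-g_j)_+.$$
Taking $g=0$ shows that $0\le V_a\le1$.

**Lemma 9.** On $\Delta_k$ we have $V_a=1-\mathrm{err}_a$. The function $V_a$ is $p_a$-saturating on $\mathbb R^k_{\ge0}$, and $F_a$ is $(1,p_a)$-saturating on $K_\alpha$.

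*Proof.* For $q\in\Delta_k$, Kantorovich duality gives
$$1-\mathrm{err}_a(q)=\inf_{g\in\mathbb R^k}\big(\langle g,q\rangle+\mathbb E\max_j(S_j-g_j)\big)\le V_a(q).$$
The objective is invariant under adding a constant to $g$, so assume $\min_jg_j=0$. The maximum is then nonnegative. Capping each $g_j$ at $1$ preserves it and does not increase $\langle g,q\rangle$. This proves equality.

Now take any $q\ge0$ and a minimizer $g$ in the definition of $V_a(q)$. This $g$ is a supergradient. Setting $g_j$ to zero lowers the first term by $g_jq_j$ and raises $\Phi_a$ by at most $\mathbb ES_j$. Hence $g_jq_j\le p_{a,j}$.

Finally, fix $\ell\in K_\alpha$. By the minimax theorem, $\langle g,q\rangle+\Phi_a(g)$ has a saddle point $(g,q)$ on $[0,1]^k\times B(\ell)$. The preceding paragraph gives $g_j\ell_j\le g_jq_j\le p_{a,j}$. Put
$$\chi(s)=\max\Big\{\langle g,\xi\rangle:\xi\in[0,\alpha]^k,\ \sum_j\xi_j=s\Big\}.$$
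For every floor $\ell'$,
$$F_a(\ell')\le\Phi_a(g)+\sum_{j\ge1}g_j\ell'_j+\chi(\ell'_0),$$
with equality at $\ell'=\ell$. The function $\chi$ is concave with slopes among the $g_j$, so it has a supergradient $g_0\in[0,1]$ at $\ell_0$. The vector $(g_0,g)$ has the required properties. ∎

### A.2 Upper Bounds

**Lemma 10 (Leave-One-Out).** Let $F_i$ be $p_i$-saturating on $K_\alpha$, with $\|p_i\|_1\le2$, for $i\in[n]$. Put $\lambda=2/\sqrt n$ and $G_i(\ell)=F_i(\ell)+\lambda\sum_j\sqrt{p_{i,j}\ell_j}$. If $\ell^{(i)}$ maximizes $\sum_{i'\ne i}G_{i'}$, then
$$\frac1n\sum_iF_i(\ell^{(i)})\ge\max_{K_\alpha}\frac1n\sum_iF_i-\frac{10}{\sqrt n}.$$

*Proof.* Cauchy–Schwarz gives $0\le G_i-F_i\le\sqrt2\lambda$. So a maximizer $\ell$ of $G=\sum_iG_i$ satisfies
$$\frac1n\sum_iF_i(\ell)\ge\max\frac1n\sum_iF_i-\sqrt2\lambda.\tag{3}$$
Let $c_j=\sum_i\sqrt{p_{i,j}}$ and $J=\{j:\ell_j>0,\ c_j>0\}$. Fix $i$, write $\ell'=\ell^{(i)}$, and set
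$$D_i=F_i(\ell)-F_i(\ell'),\qquad x_j=\big(\sqrt{\ell_j}-\sqrt{\ell'_j}\big)_+,$$
$$Q=\sum_{j\in J}\frac{c_jx_j^2}{\sqrt{\ell_j}},\qquad\sigma_i=\sum_{j\in J}\frac{\ell_j\sqrt{p_{i,j}}}{c_j}.$$

The derivative of $G$ at $\ell$ in direction $\ell'-\ell$ is nonpositive. The derivative of each concave summand is at least its increment from $\ell$ to $\ell'$. For $j\in J$, the derivative of $\sqrt{\ell_j}$ exceeds that increment by $(\sqrt{\ell_j}-\sqrt{\ell'_j})^2/(2\sqrt{\ell_j})$. Together with the optimality of $\ell'$, this gives
$$\tfrac\lambda2Q\le G(\ell)-G(\ell')\le G_i(\ell)-G_i(\ell')\le D_i+\sqrt2\lambda.\tag{4}$$

For $0<u\le\ell_j$,
$$\min(1,p_{i,j}/u)\le(p_{i,j}/u)^{1/4}\le(p_{i,j}\ell_j)^{1/4}u^{-1/2}.$$
By (2), Cauchy–Schwarz and the AM–GM inequality,
$$D_i\le2\sum_{j\in J}(p_{i,j}\ell_j)^{1/4}x_j\le2\sqrt{\sigma_iQ}\le\frac{4\sigma_i}\lambda+\frac{\lambda Q}4.$$
With (4), this yields $D_i\le8\sigma_i/\lambda+\sqrt2\lambda$.

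Since $\sum_i\sigma_i\le\sum_j\ell_j=1$, averaging over $i$ and using (3) bounds the total loss by
$$\frac8{\lambda n}+2\sqrt2\lambda=\frac{4+4\sqrt2}{\sqrt n}\le\frac{10}{\sqrt n}.\qquad∎$$

*Proof of Theorems 2 and 5.* All output distributions of $\hat h$ lie in $B(\hat\ell)$, so $\hat h$ satisfies $\alpha$-DP.

Draw $n$ groups, and let $\ell^{(i)}$ be the floor that Algorithm 1 selects without the $i$th. It is independent of $a_i$. Thus $\mathbb EF_{a_i}(\ell^{(i)})=1-\mathbb E\,\mathrm{err}(\hat h)$, where $\hat h$ uses $n-1$ groups. Lemmas 9 and 10 give
$$\mathrm{err}^*_\alpha\le\mathbb E\,\mathrm{err}(\hat h)\le\mathbb E\,\widehat{\mathrm{err}}_{\alpha,n}+\frac{10}{\sqrt n}.$$
Evaluating the sample objective at a maximizer of (1) gives $\mathbb E\,\widehat{\mathrm{err}}_{\alpha,n}\le\mathrm{err}^*_\alpha$. Take $n=t$ for Theorem 2 and $n=t+1$ for Theorem 5.

For the lower bound, take $k=2$, $r_1=\delta_{e_1}$, $r_2=\delta_{e_2}$ and $w_1=(1\pm\gamma)/2$, with $\gamma=1/(4\sqrt t)$. The excess errors of $q$ in the two problems are $\gamma q_2$ and $\gamma q_1$. The two laws of the sample have KL divergence at most $4t\gamma^2=1/4$, hence total variation distance at most $1/2$. The two expected excess errors therefore sum to at least $\gamma/2$. ∎

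*Proof of Theorem 3.* Fix any $w\in\Delta_m$. By assumption, every sample satisfies $\widehat{\mathrm{err}}_{\alpha,t}\le\frac1t\sum_i\tau_{a_i}$. Theorem 2 and (1) give
$$\min_{\ell\in K_\alpha}\sum_aw_a\big(1-F_a(\ell)-\tau_a\big)\le10/\sqrt t.$$
The objective is continuous, convex in $\ell$ and linear in $w$. By the minimax theorem, one $\ell$ satisfies the bound for all $w$, and hence for each single group. ∎

### A.3 Demand Groups and the Lower Bound

A *demand* is a pair $(E,\beta)$ with $\emptyset\ne E\subseteq[k]$ and mass $\beta\ge0$. A finite list of demands of total mass at most one defines a group: each demand contributes mass $\beta$ at the score $u_E$, and the remaining mass has score $u_{[k]}$.

The *regret* $R_a(q)$ is $\mathrm{err}_a(q)$ minus the Bayes error of group $a$. An individual with score $u_E$ loses $1/|E|$ if assigned outside $E$, and nothing otherwise. This gives two facts.

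- **(D1)** The regret is at most the total demand mass. It is zero exactly when $q$ *meets* the demands, meaning that each demand can be distributed over its set with total load at most $q_j$ on each class $j$. The inequalities $q(E)\ge\beta$ are necessary for this, and are sufficient when the sets are disjoint.
- **(D2)** If some of the demands have total mass $\beta$, and their sets have size at most $s$ and union $U$, then the regret is at least $(\beta-q(U))/s$.

*Proof of Theorem 4.* Let $M=144t$, $N=400M$ and $\theta=1/(2\sqrt t)$. We first choose $x^1,\dots,x^N\in\{\pm1\}^M$, with coordinate averages $\bar x^i$, such that
$$\frac1N\sum_i|\langle v,x^i\rangle|\ge\frac{\|v\|_2}2\quad\forall v\in\mathbb R^M,\qquad\frac1N\sum_i|\bar x^i|\le\frac\theta2.\tag{5}$$
Take independent uniform signs. Then $\mathbb E|\langle v,x^i\rangle|\ge\|v\|_2/\sqrt2$ (Szarek, 1976). By symmetrization and contraction, the largest shortfall of the empirical average over $\|v\|_2\le1$ has mean at most $2\sqrt{M/N}=1/10$. Also $\mathbb E|\bar x^i|\le1/\sqrt M=\theta/6$. By Markov's inequality, the two conditions fail with probabilities at most $1/2$ and $1/3$, so a suitable choice exists.

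Define $\rho\le1/3$ by $\rho=(1-\rho)(1-\theta)/2$, and let $\beta=(1-\rho)/N$. The classes are $\star$ and $(i,\pm1)$ for $i\in[N]$, with any further classes unused. The groups are as follows.

- Group $0$ has weight $1/3$ and demands $(\{(i,+1),(i,-1)\},\beta)$ for $i\in[N]$.
- Group $a\in[M]$ has weight $2/(3M)$ and demands $(\{\star,(i,x^i_a)\},\beta)$ for $i\in[N]$.

*Any $t$ groups are free.* Let $I\subseteq[M]$ have size $t$. Every probability vector $v$ on $I$ has $\|v\|_2\ge1/\sqrt t$. By (5) and the minimax theorem, some $\phi\in[-1,1]^N$ satisfies $\frac1N\sum_i\phi_ix^i_a\ge\theta$ for all $a\in I$.

Set $q(\star)=\rho$ and $q(i,\pm1)=\beta(1\pm\phi_i)/2$. This meets the demands of group $0$. It also meets those of each $a\in I$, whose overflow to $\star$ is
$$\sum_i\beta(1-\phi_ix^i_a)/2\le(1-\rho)(1-\theta)/2=\rho.$$

*All groups together are costly.* Take any $q$, and put $h=q(\star)$ and $o_{i,\pm1}=(\beta-q(i,\pm1))_+$. By (D2),
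$$R_0(q)\ge\frac{h-\rho}2,\qquad R_a(q)\ge\frac12\Big(\sum_io_{i,x^i_a}-h\Big).$$
Since $0\le o_{i,\pm1}\le\beta$,
$$\frac1M\sum_ao_{i,x^i_a}\ge\beta-\frac{q(i,+1)+q(i,-1)}2-\frac\beta2|\bar x^i|.$$
Summing over $i$, and using (5) and the definition of $\rho$, gives
$$\frac1M\sum_aR_a(q)\ge\frac12\Big(1-\rho-\frac{1-h}2-\frac{(1-\rho)\theta}4-h\Big)=\frac{(1-\rho)\theta}8-\frac{h-\rho}4.$$
The terms in $h-\rho$ cancel in the weighted regret, which is therefore at least $(1-\rho)\theta/12\ge1/(36\sqrt t)$. ∎

## B Proofs for Section 4

Write $V=\sum_aw_aV_a$ and $\hat V=\frac1t\sum_iV_{a_i}$. Comparing $\hat q$ with a fixed population barycenter gives
$$\mathbb E\max_{\hat q}\mathrm{err}(\hat q)-\mathrm{err}^*_0\le\mathbb E\sup_{q\in\Delta_k}\big(\hat V(q)-V(q)\big).\tag{6}$$

*Proof of Proposition 6.* Here $V_a(q)=\sum_j\min(p_{a,j},q_j)$. Let $Z_j(u)$ be the sample frequency of the event $\{p_{a,j}>u\}$ minus its probability under $a\sim w$. By Cauchy–Schwarz,
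$$\hat V(q)-V(q)=\sum_j\int_0^{q_j}Z_j(u)\,du\le\Big(\sum_j\int_0^1Z_j(u)^2\,du\Big)^{1/2}.$$
The expression under the root has mean at most $\frac1t\sum_j\mathbb Ep_{a,j}=1/t$. Apply (6). ∎

### B.1 From Barycenters to Codes

**Lemma 11 (Local Estimation).** Fix a group $a$ and $\eta\in(0,1)$, and let $N_0=\lceil\eta^{-4}\rceil$. There is a randomized algorithm that non-adaptively reads at most $(2+1/\eta)^{N_0}$ coordinates of $q\in\mathbb R^k_{\ge0}$ and outputs $Z\in[0,1+1/\eta]$ with
$$|\mathbb EZ-V_a(q)|\le\eta(1+\|q\|_1).$$

*Proof.* Write $p=p_a$, and discard the classes with $p_j=0$, which do not affect $V_a$. Put $q'=q\wedge(p/\eta)$, and let $\Psi(g)=\langle g,q'\rangle+\Phi_a(g)$ on $[\eta,1]^k$.

By (2), $0\le V_a(q)-V_a(q')\le\eta\|q\|_1$. Raising the small coordinates of a minimizer to $\eta$ shows that $0\le\min\Psi-V_a(q')\le\eta\|q\|_1$. It therefore suffices to achieve $0\le\mathbb EZ-\min\Psi\le\eta$.

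Let $c(s,g)$ be the first index maximizing $s_j-g_j$ if the maximum is positive, and $0$ otherwise. Both $c(s,g)$ and $\max_j(s_j-g_j)_+$ depend only on those $g_j$ with $s_j>\eta$. There are at most $1/\eta$ of them.

For each round $u$ and class $j$, independently draw $S^{u,j}$ from the law $s_j\,dr_a(s)/p_j$. Start from $g^0=(1,\dots,1)$, and set
$$v^u_j=\frac{q'_j}{p_j}-\frac{\mathbb 1[c(S^{u,j},g^u)=j]}{S^{u,j}_j},\qquad g^{u+1}_j=\mathrm{clip}_{[\eta,1]}\big(g^u_j-\eta^3v^u_j\big).$$
Both terms of $v^u_j$ lie in $[0,1/\eta]$. Given $g^u$, the mean of $(p_jv^u_j)_j$ is a subgradient of $\Psi$ at $g^u$. For a minimizer $g^*$ and the norm $\|g\|^2=\sum_jp_jg_j^2$, it follows that
$$\mathbb E\|g^{u+1}-g^*\|^2\le\mathbb E\|g^u-g^*\|^2-2\eta^3\,\mathbb E[\Psi(g^u)-\Psi(g^*)]+\eta^4.$$
Since $\|g^0-g^*\|\le1$, the average of $\mathbb E\Psi(g^u)$ over $0\le u<N_0$ is at most $\min\Psi+\eta$.

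Independently draw such a $u$ uniformly, $J\sim p$ and $S\sim r_a$, and output
$$Z=g^u_Jq'_J/p_J+\max_j(S_j-g^u_j)_+.$$
Its mean is that average.

Once the random draws are fixed, $g^{u+1}_j$ depends on $q_j$ and on at most $1+1/\eta$ specified coordinates of $g^u$. The same holds for $Z$, with $q_J$ in place of $q_j$. Induction gives the query bound. ∎

We also use a theorem of Mendelson and Vershynin (2003). A class of functions *$\gamma$-shatters* $d$ points if there are thresholds at those points such that every pattern of "at least $\gamma$ above" and "at least $\gamma$ below" is realized by some function in the class. There are absolute constants $c_0,C_0>0$ with the following property. For functions bounded by $1$, any probability measure and $s\in(0,1)$, the $L_2$ covering number at radius $s$ is at most $(2/s)^{C_0d}$, where $d$ is the largest size of a $c_0s$-shattered set.

*Proof of Theorem 7(a).* It suffices to consider a $t$ at which some $k$-class problem has expected excess error above $\epsilon$.

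*Shattering.* By (6) and symmetrization, some fixed sample satisfies
$$\mathbb E_\sigma\sup_{q\in\Delta_k}\frac1t\sum_i\sigma_iV_{a_i}(q)>\epsilon/2,$$
where the $\sigma_i$ are independent uniform signs. Put $\bar p=\frac1t\sum_ip_{a_i}$ and $M=4/\epsilon$. By monotonicity and (2),
$$\frac1t\sum_i\big|V_{a_i}(q)-V_{a_i}(q\wedge M\bar p)\big|\le\sum_{j:\,q_j>M\bar p_j}\int_{M\bar p_j}^{q_j}\frac{\bar p_j}u\,du\le\frac1M.$$
So the functions $i\mapsto V_{a_i}(q\wedge M\bar p)$ on $[t]$ have Rademacher average above $\epsilon/4$. By Massart's finite class bound, their covering number $\mathcal N$ at radius $\epsilon/8$ satisfies $\ln\mathcal N>t\epsilon^2/128$.

They therefore $\gamma$-shatter $d\ge t/C$ indices, where $\gamma\le1$ and $C$ depend only on $\epsilon$. Relabel the corresponding groups as $1,\dots,d$. We obtain thresholds $\theta_a$ and, for each $b\in\{0,1\}^d$, a vector $0\le q^b\le M\bar p$ with $\|q^b\|_1\le1$ and
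$$(2b_a-1)\big(V_a(q^b)-\theta_a\big)\ge\gamma\quad\forall a\in[d].$$

*Encoding.* Let $N=\lceil8M/\gamma\rceil$ and $\delta=\gamma/(16M)$. For each $j$ with $\bar p_j>0$, write $\lceil k\bar p_j\rceil$ copies of an $N$-bit block containing $\lfloor Nq^b_j/(M\bar p_j)\rfloor$ ones. The total length is at most $2Nk$.

*Decoding.* Given a corrupted word, choose a random copy for each such $j$. Let $\tilde q_j$ be $M\bar p_j/N$ times its number of ones, and let $\tilde q_j=0$ if $\bar p_j=0$. Rounding contributes at most $M/N$ to $\mathbb E\|\tilde q-q^b\|_1$, and each corrupted bit contributes at most $M/(Nk)$. Thus
$$\mathbb E\|\tilde q-q^b\|_1\le M/N+2M\delta\le\gamma/4.$$

Run Lemma 11 on $\tilde q$ with $\eta=\gamma/12$, reading only the blocks it requests. As $V_a$ is $1$-Lipschitz and $\mathbb E\|\tilde q\|_1\le2$,
$$|\mathbb EZ-V_a(q^b)|\le3\eta+\gamma/4=\gamma/2.$$
Average $O(\gamma^{-4})$ independent repetitions of the whole procedure, and compare the result with $\theta_a$. By Chebyshev's inequality, this recovers $b_a$ with probability at least $2/3$. The queries are non-adaptive, and their number depends only on $\epsilon$. ∎

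### B.2 From Codes to Barycenters

*Proof of Theorem 7(b).* View decoder $a$ as a distribution $P_a$ over pairs $(Q,\phi)$, where $Q\subseteq[n]$, $|Q|\le L$ and $\phi:\{0,1\}^Q\to\{0,1\}$. At most $\delta n$ positions are read with probability above $L/(\delta n)$. Following Katz and Trevisan (2000), substitute zeros for these positions without reading them. Each position is now read with probability at most $L/(\delta n)$, and decoding an uncorrupted codeword still succeeds with probability at least $2/3$.

*Parameters.* Set
$$\kappa=\frac{\delta}{12L2^L},\qquad\epsilon=\frac\kappa{24(L+1)}.$$
Let $\mu_1,\dots,\mu_H$ be scaled Fibonacci numbers, with $\mu_1=\mu_2$, $\mu_h=\mu_{h-1}+\mu_{h-2}$ and $\mu_H=1/(6n)$. Then $n\sum_h\mu_h\le1/2$. Put $\nu=2^{d+1}n\mu_1$, and choose the least $H\ge3$ with $d\nu\le\epsilon$. Thus $H=O(d+\ln(1/\epsilon))$.

*Classes.* There are variables $z_a$ of mass $\nu$ for $a\in[d]$, and variables $y_{i,h}$ of mass $\mu_h$ for $i\in[n]$ and $h\in[H]$. Each variable $v$ has two classes, $v^0$ and $v^1$. Add a class $\star$ of mass $\kappa/3$, and one more class whose mass brings the total to one. This uses $O(nd)$ classes, with a constant depending on $L,\delta$. Any further classes are unused.

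*Groups.* Six auxiliary groups have weight $1/12$ each.

- The *mass group* demands $\{v^0,v^1\}$ with the mass of $v$, for each variable $v$. It also demands each of the two extra classes with its mass. These demands are disjoint and sum to one, so meeting them fixes all these masses exactly.
- The *table group* has, for each $b\in\{0,1\}^d$, $i\in[n]$ and $h\in\{1,2\}$, the demand
$$\big(\{z_a^{1-b_a}:a\in[d]\}\cup\{y_{i,h}^{\mathsf{Enc}(b)_i}\},\ \mu_1\big).$$
Its total demand mass is $\nu$.
- Three *copy groups* hold the demands
$$\big(\{y_{i,h-2}^{1-s},\,y_{i,h-1}^{1-s},\,y_{i,h}^s\},\ \mu_h\big),\qquad i\in[n],\ 3\le h\le H,\ s\in\{0,1\},$$
divided according to $h$ modulo $3$. Within each group, the sets are disjoint and the total mass is at most one.
- The *preference group* has the constant score $(1-\eta)u_{[k]}+\eta u_{\{z_1^0,\dots,z_d^0\}}$, where $\eta\in(0,\epsilon]$ is chosen below. Its regret is $\frac\eta d\big(1-\sum_aq(z_a^0)\big)$.

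There are also $d$ *decoder groups*, each of weight $1/(2d)$. Group $a$ has the demand $(\{z_a^1\},\nu)$. For each $(Q,\phi)$ and each $\pi\in\phi^{-1}(0)$, it also has the demand
$$\big(\{\star\}\cup\{y_{i,H}^{1-\pi_i}:i\in Q\},\ \kappa P_a(Q,\phi)\big).$$
Its total demand mass is at most $\nu+2^L\kappa\le1$. The demands containing any given class $y_{i,H}^s$ have total mass at most
$$\kappa2^LL/(\delta n)=\mu_H/2.\tag{7}$$

*Step 1: distributions representing codewords.* Fix $b$ and let $x=\mathsf{Enc}(b)$. Let $q^b$ place the mass of $z_a$ on $z_a^{b_a}$ and the mass of $y_{i,h}$ on $y_{i,h}^{x_i}$. It gives the two extra classes their prescribed masses.

This distribution meets the demands of the mass and copy groups. It also meets the table demands: those indexed by $b$ use their $y$-classes, and those indexed by $b'\ne b$ use a class $z_a^{b_a}$ with $b_a\ne b'_a$.

Conversely, suppose $q$ meets the demands of these five groups and $q(z_a^{1-b_a})=0$ for all $a$. The table and mass demands force $q(y_{i,h}^{x_i})=\mu_h$ and $q(y_{i,h}^{1-x_i})=0$ for $h=1,2$. The copy demands with $s=x_i$ extend this to every $h$ by induction. Hence $q=q^b$.

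*Step 2: decoder regrets.* In group $a$, the demands with $\pi=x_Q$ have total mass $\kappa\Pr[\phi(x_Q)=0]$.

If $b_a=1$, this mass is at most $\kappa/3$ and fits in $\star$. Every other pattern demand contains some $y_{i,H}^{x_i}$ and fits there by (7). The demand for $z_a^1$ is also met, so $R_a(q^b)=0$.

If $b_a=0$, this mass is at least $2\kappa/3$, while the union of the corresponding sets has $q^b$-mass $\kappa/3$. By (D2),
$$R_a(q^b)\ge\frac\kappa{3(L+1)}=8\epsilon.$$

*Step 3: a good population solution.* Start from $q^{(1,\dots,1)}$, and split the mass of every $y_{i,h}$ equally between its two classes. The mass and copy demands are still met. So are all decoder demands, by the assignment in Step 2 and (7). Only the table and preference groups can have regret. The population regret is therefore at most $(\nu+\eta)/12\le\epsilon/6$.

*Step 4: the sample barycenter.* For $t\ge50$, all six auxiliary groups are sampled with probability at least $1-6(11/12)^{50}>0.9$. On this event, let $b$ be the indicator vector of the sampled decoder groups.

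Write the sample regret as $A_1+\eta A_2$, where $\eta A_2$ comes from the preference group. Neither function depends on $\eta$. The function $A_2$ is affine, while $A_1$ is nonnegative, convex and piecewise affine, with $A_1(q^b)=0$.

On $\{A_1=0\}$ we have $q(z_a^0)=0$ whenever $b_a=1$, and $q(z_a^0)\le\nu$ otherwise. So $A_2$ is minimized on this set exactly when $q(z_a^{1-b_a})=0$ for all $a$. By Step 1, the only such point is $q^b$.

Subdivide $\Delta_k$ into finitely many polytopes on which $A_1$ is affine. For sufficiently small $\eta$, every vertex other than $q^b$ has a larger value of $A_1+\eta A_2$ than $q^b$ does. Every minimizer is a convex combination of minimizing vertices, so $q^b$ is the unique sample barycenter. There are finitely many samples with $t\le d/2$, so one $\eta$ works for all of them.

At least half of the decoder groups are unseen, and their total weight is at least $1/4$. By Steps 2 and 3, the excess error of $q^b$ is at least $2\epsilon-\epsilon/6\ge3\epsilon/2$. ∎
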